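# Polynomial-Size Networks Without Transformers for Breakpoint Curves of Bounded Distortion Described by Branching Programs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dennis showed that a network of diodes, sources, resistors and transformers presents a breakpoint curve at its terminals, and that the curve is a staircase when there are no resistors. We prove a converse in which the network can be exponentially smaller than the curve.

Consider a breakpoint curve over the currents from 0 to 2ⁿ, with its breakpoints at integer currents. Assume that it has distortion at most K. This holds, for example, if all its slopes lie between 1/K and K, or if it is a staircase whose segments have lengths between 1 and K. Assume also that its slopes and areas have O(s) binary digits, each computed by a branching program of size s. Then the curve is *exactly* the terminal characteristic of a network without transformers whose size is polynomial in n, s and K.

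A staircase needs only diodes and sources, so it is the marginal cost curve of a small linear minimum cost flow problem. No smoothness or self-similarity is assumed. The hypothesis on areas cannot be replaced by the same hypothesis on heights unless #P has circuits of polynomial size.

## CHAPTER ONE. Preface

### 1 - 1 Introduction

Several algorithms in Dennis's thesis [3] work by tracing a breakpoint curve. His Theorems G - 1 and G - 2 say that the curve is monotone and piecewise linear, and that it is a staircase in the absence of resistors. One might hope to say much more about a small network without transformers. Its equations are those of a graph, and it contains nothing that amplifies. Such networks can have exponentially many breakpoints, but the familiar examples repeat one simple pattern [4, 14].

We show that this repetition is not forced. Among curves of bounded distortion, any pattern whose slopes and areas have small branching programs occurs at the terminals of a small network. For instance, let g be any Boolean formula in the binary digits of x. There is a linear flow network, of size polynomial in the formula and the number of digits, in which shipping an integer amount x costs x² + g(x) plus a constant. The general theorem also allows the curve to be irregular at all n binary scales at once.

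### 1 - 2 Synopsis of Chapters

Chapter Two states the theorem. Chapter Three constructs an element which handles a single scale. Chapter Four connects such elements so that all scales are handled together. Chapter Five gives two consequences and a limitation, and Chapter Six discusses earlier work. The two longer proofs are in the appendices.

### 1 - 3 Notation

We write z₊ = max(z, 0) and

hat(z) = (1 − |z|)₊,  arch(z) = (z(1 − z))₊.

The function q(x) equals x² at the integers and is linear between consecutive integers. Throughout, N = 2ⁿ with n ≥ 1.

## CHAPTER TWO. The Realization Theorem

### 2 - 1 Networks and Their Cost Functions

A *network* is a directed graph with two terminal nodes and with fixed supplies, summing to zero, at its nodes. Each branch carries a flow X with 0 ≤ X ≤ M, at cost CX + ½QX². Here Q ≥ 0, and M may be infinite.

By [3, Section 4 - 5], such a branch is equivalent to a fixed number of diodes and sources, with one resistor if Q > 0. No transformer is involved. The network is *linear* if every Q is zero.

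The *cost function* F(x) is the least cost when an additional flow x enters at the first terminal and leaves at the second. The breakpoint curve is the graph of the marginal cost F′, with its jumps filled in. The network *realizes* f on an interval if F − f is constant there and no other value of x is feasible.

Two elementary rules will be used freely.

1. From a network for f one obtains a network for αf((x − x₀)/β) + γx, where α, β > 0, on any closed bounded interval in its domain. One rescales the data, alters the fixed supplies and adds one branch in series.
2. Connecting networks in series adds their cost functions.

### 2 - 2 Curves Having a Short Description

**Definition.** A *grid curve* is the marginal cost curve of a convex function f on [0, N] which has the form

f(i + z) = (1 − z)f(i) + z f(i + 1) − ½σ(i) arch(z),  0 ≤ z ≤ 1.

Its slope over the interval [i, i + 1] is σ(i), and it may have vertical segments at the integers. Up to a constant, f(i) is the area under the curve as far as i. The curve is a *staircase* if every σ(i) is zero.

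**Definition.** A grid curve has *distortion at most K*, where K ≥ 1, if for all non-integers x < x′

(x′ − x − K)₊ / K ≤ f′(x′) − f′(x) ≤ K(x′ − x + 1).  (2 - 1)

This holds for a continuous f′ with slopes between 1/K and K. It also holds for a staircase whose horizontal segments and interior vertical segments have lengths between 1 and K.

A *branching program* is an acyclic graph with a start node and two sinks, labelled 0 and 1. Every other node tests one binary digit of the input and has a successor for each outcome. Its size is its number of nodes. A formula in AND, OR and NOT gives a program of proportional size. A computation in logarithmic space gives programs of polynomial size.

**Definition.** A grid curve has *description size at most s* if the following hold for some choice of the additive constant in f.

- The numbers f(i) and σ(i) are non-negative and have at most s binary digits on each side of the point.
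- Each of these digits is computed from the digits of i by a branching program of size at most s.

### 2 - 3 Statement

**Theorem 2 - 1 (Realization Theorem).** *There is an absolute constant κ with the following property. Every grid curve on [0, 2ⁿ] with distortion at most K and description size at most s is realized by a network with at most (2nsK)^κ branches. If the curve is a staircase, the network is linear. Its data are rational and can be computed from the programs in time polynomial in n, s and K.*

## CHAPTER THREE. A Programmed Element

### 3 - 1 One Binary Digit

The element has two parts. The first is a chain of rectifiers which repeatedly folds the terminal voltage. The signs of the folded voltages tell where on the curve the network is operating.

The second part is a branching program built from switches. The expression

y + (u − min(y, y′))₊

equals y when the control voltage u is low, and equals u + (y − y′)₊ when u is high. It therefore acts as a current-limited diode from y to y′ which is present only when u is high. The switches complete a circuit exactly when the program reaches a chosen sink.

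This device alters the curve at widely spaced places. Shifted copies in series alter it everywhere. The result, proved in Appendix A, is as follows.

**Theorem 3 - 1.** *Let g: {0, …, 2ᵐ − 1} → {0, 1} have a branching program of size s. Each of the functions*

(a) q(x) + Σᵢ g(i) hat(x − i),

(b) q(x) − Σᵢ g(i) arch(x − i)

*is realized on [0, 2ᵐ − 1] with O(m²s²) branches. In case (a) the network is linear.*

### 3 - 2 Numerical Data

**Property 3 - 2.** *Let H be a power of two and let A ≥ 5H. For 0 ≤ i < 2ᵐ let G(i) and S(i) be multiples of 2^(−B)H, with |G(i)| ≤ H and 0 ≤ S(i) ≤ H. Suppose each binary digit of G + H and of S has a program of size s. Then*

A q(x) + Σᵢ G(i) hat(x − i) − ½ Σᵢ S(i) arch(x − i)

*is realized on [0, 2ᵐ − 1] with O((B + 1)m²s²) branches. The network is linear if S = 0.*

**Proof.** Take a network of type (a) for each digit of G + H and, unless S = 0, one of type (b) for each digit of S/2. Scale each by the place value of its digit and connect them in series. The place values sum to less than 5H. The remaining multiple of q is supplied by type (a) with g = 0. Adding H to G changes the function only by a constant. ∎

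## CHAPTER FOUR. A Layered Network

### 4 - 1 The Difficulty

The piecewise linear part of f can be expanded in hat functions of n different widths. Property 3 - 2 realizes the terms of any one width, provided a parabola of curvature about K is added to them. A series connection would thus need curvature about nK, while the given curve may have only 1/K to spare.

We therefore deal successive intervals of flow to about P elements in rotation. Each element needs its rise in voltage only once in P intervals, which divides the required curvature by P. The elements of a layer cannot simply be put in parallel, since they would then fill in the wrong order. Further layers are inserted to keep them in step.

### 4 - 2 The Layers

Increase K, if necessary, to a power of two. Put r = 4n − 1, let δ be the largest power of two not exceeding 1/(rK), and put

P = 1 + 30rK/δ.

Thus P = O(n²K²).

There are r layers. Layer i has a *cell length* hᵢ and a *modulus* Pᵢ. Its cell number k is the interval [khᵢ, (k + 1)hᵢ] within [0, N]. The layer has one two-terminal element for each residue of k modulo Pᵢ that occurs, and this element *serves* the cells with that residue.

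The odd-numbered layers are *working layers*. Their pairs (hᵢ, Pᵢ) are, in order,

(N/2, P + 1), (N/2, P), (N/4, P + 1), (N/4, P), …, (1, P + 1), (1, P).

Each working element has its own entry node and exit node, with two exceptions. The entries of layer 1 are all the first terminal, and the exits of layer r are all the second terminal.

The even-numbered layers are *transfer layers*. Each has the cell length of the next layer and modulus 2P(P + 1). The transfer element serving a cell J runs from the exit of the element serving J in the preceding layer to the entry of the element serving J in the next. This is well defined: the residue of k modulo 2P(P + 1) determines both k and ⌊k/2⌋ modulo P and modulo P + 1.

Every unit interval in [0, N] now has a path from the first terminal to the second, through the elements which serve it.

### 4 - 3 The Voltages

Each layer will be given a function Vᵢ(x) on [0, N]. An element of layer i accepts any flow X from zero to the total length of its cells. Its cost is defined to be the integral of Vᵢ over the first X units of those cells.

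Let f̂ be the linear interpolant of f at the integers, and put

d(x) = Σᵢ ½δhᵢ² q(x/hᵢ).

Successive interpolation at midpoints gives the Faber–Schauder expansion

f̂(x) − d(x) = const + γx + Σ_h Σ_k c_h(k) hat(x/h − k),  (4 - 1)

where h = N/2, N/4, …, 1. The coefficient c_h(k) is zero unless k is odd and 0 < kh < N. In that case

c_h(k) = f(kh) − ½f((k − 1)h) − ½f((k + 1)h) + ½r_h δh²,  (4 - 2)

where r_h is the number of layers with hᵢ ≤ h. To see the last term, note that a term of d with hᵢ ≥ 2h is linear on [(k − 1)h, (k + 1)h]. Every other term of d agrees with ½δx² at the three points concerned.

By (2 - 1), the first three terms of (4 - 2) have a sum between −Kh² and 0. The last term lies between 0 and h²/2. Hence |c_h(k)| ≤ Kh². Also (2 - 1) gives σ ≤ 2K.

On cell k of layer i, with h = hᵢ, define

Vᵢ = δ(k + ½)h in a transfer layer,

Vᵢ = δ(k + ½)h + [c_h(k + P + 1) − c_h(k)]/h if Pᵢ = P + 1,

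Vᵢ = δ(k + ½)h + [c_h(k + 1) − c_h(k + P + 1)]/h if Pᵢ = P.

In the last layer add the term σ(k)(x − k − ½).

The first terms sum over the layers to d′(x). The two brackets belonging to a given h sum to c_h(k + 1) − c_h(k). Thus (4 - 1) and the bounds just obtained give

Σᵢ Vᵢ(x) = f′(x) − γ,  (4 - 3)

|Vᵢ(x) − δx| ≤ 4Khᵢ.  (4 - 4)

**Theorem 4 - 1.** *For a grid curve satisfying (2 - 1), the layered network with these element costs realizes f(x) − γx on [0, N].*

The proof, in Appendix B, gives explicit node potentials for every point of the curve.

### 4 - 4 Proof of the Realization Theorem

It remains to build the elements. Consider the element with residue a in layer i, and measure its flow in units of h = hᵢ. Its cells are k = a + jPᵢ for j = 0, 1, ….

Along these cells the bracket in Vᵢ telescopes. This is the reason for using the two moduli P and P + 1. Apart from an affine term, the cost of the element has the form in Property 3 - 2, with A = ½δPᵢh² and

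G(j) = 0 in a transfer layer,

G(j) = c_h(a + j(P + 1)) if Pᵢ = P + 1,

G(j) = −c_h(a + 1 + jP) if Pᵢ = P.

In the last layer S(j) = σ(a + jP), with σ taken as zero outside its range. In all other layers S = 0.

Take H = 2Kh² and m = n + 1. Then |G| ≤ H, S ≤ H, and A ≥ 15rKh² ≥ 5H. We may take B = O(s + n + log K).

We check that the digits have small programs. Each digit of an argument of f or σ occurring here is found by reading j from its low end while keeping a carry of size O(P). The parity and range conditions for (4 - 2) are tested in the same way. Each digit of G + H is then found from the digits of three values of f by addition with a bounded carry. Substituting programs for the tests of another program multiplies the sizes, and there are only a fixed number of rounds of substitution. All resulting programs therefore have size polynomial in n, s and K.

There are O(nP²) elements, each of polynomial size. By Theorem 4 - 1, these elements and one series branch of cost γ realize f. Resistors occur only if σ is not identically zero. Every step of the construction is explicit, and all data are binary fractions of polynomial length. This proves Theorem 2 - 1. ∎

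## CHAPTER FIVE. Consequences and a Limitation

### 5 - 1 Flow Problems with Convex Costs

Suppose each branch of a flow problem has a convex cost whose marginal cost is a staircase as in Theorem 2 - 1. Replacing each branch by its network gives one *linear* flow problem, larger by a factor polynomial in n, s and K. The optimal values of the two problems differ by the same constant for every choice of demands.

A cost may also consist of several consecutive pieces, each satisfying the hypotheses after a shift and a change of scale. One connects the networks for the pieces in parallel. By convexity it is optimal to fill them in order.

### 5 - 2 Approximation Without Smoothness

**Corollary 5 - 1.** *Fix K, and let φ be a function on [0, 1] whose difference quotients lie between 1/K and K. Suppose that for each n there are numbers f(i) within 1/(8K) of N²∫₀^(i/N) φ, with description size polynomial in n. Then there are linear networks of size polynomial in n whose marginal costs are within 2K/N of φ on (0, 1).*

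**Proof.** The second differences of f lie between 1/(2K) and 2K. Its linear interpolant therefore has distortion at most 2K, and Theorem 2 - 1 applies. Rescale to f(Nx)/N². On [i/N, (i + 1)/N] the marginal cost is within 1/(4KN) of the mean of φ. That mean is within K/N of every value of φ on the interval. ∎

Any staircase with this accuracy has at least N/(4K²) steps. A construction with one branch per step is thus exponentially larger.

### 5 - 3 The Areas Must Be Computable

It would seem more natural to assume only that the *heights* of the curve have small programs. The theorem cannot be extended in this way, under a standard assumption.

**Theorem 5 - 2.** *There is a sequence of staircases of distortion at most 3, with heights computed by branching programs of polynomial size, having the following property. If they are realized by networks with rational data of polynomial total length, even with transformers allowed, then every function in #P has circuits of polynomial size.*

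**Proof.** Let the low k digits of i be an assignment to k Boolean variables. Let the remaining (2k)³ digits specify which clauses of three literals belong to a formula. Put g(i) = 1 if the assignment satisfies the formula, and g(i) = 0 otherwise. Then g has a program of size O(k³).

Give the staircase the height 2i + g(i) over [i, i + 1]. Its vertical segments have length 1, 2 or 3. The area over the 2ᵏ intervals belonging to one formula is a known number plus the number of its satisfying assignments.

That area is the difference of two optimal values of the convex quadratic program of the network [3, Section 3 - 5]. These values can be found in polynomial time [9]. With the network as advice we can therefore count satisfying assignments, which is #P-complete [12]. ∎

## CHAPTER SIX. Historical Notes and Discussion

### 6 - 1 On Earlier Constructions

The classical synthesis of a piecewise linear characteristic proceeds segment by segment; see Stern [11] and Chua and Wong [2]. Zadeh [14] found small flow networks with exponentially many breakpoints, and Klimm and Warode [8] treat parametric flows with quadratic costs.

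The closest earlier work is that of Disser and Skutella [4]. Their counting network has a uniform staircase as its curve. By perturbing two such networks they make the use of one branch depend on an instance of the partition problem. Theorem 2 - 1 goes further by prescribing the whole curve. We know of no earlier published construction that does so for general branching programs with a graph of polynomial size.

Goldschlager, Shaw and Staples [5] simulate a circuit on a given input by a maximum flow. Here a single network must answer for every input, each being a point on one convex curve.

Ben-Tal and Nemirovski [1] approximate the disc by a linear program of logarithmic size, but its coefficients correspond to transformers. The universal approximation theorem of Scellier and Mishra [10] concerns transfer characteristics and uses amplifiers.

### 6 - 2 Concerning the Method

Several ingredients are borrowed.

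- The folding chain is a voltage form of the counters in [4, 14]. Its relation to the parabola also underlies Yarotsky's squaring network [13].
- The doubling of variables in Lemma A - 1 is the device of Hochbaum, Megiddo, Naor and Tamir [6].
- Adding a computed function to a large simple function, so that the sum becomes representable, appears in Hrubeš's work on monotone computation [7].

The main point here is that no large added term remains in the final curve. The shifted copies of Appendix A remove it at one scale, and the layers of Chapter Four remove it at all scales.

### 6 - 3 Conclusion

Three things have been established.

1. Grid curves of bounded distortion and small description size are realized exactly by small networks without transformers.
2. For staircases in this class, the diode-source networks of Dennis's Chapter Four suffice.
3. Computable heights in place of computable areas do not suffice, unless #P has small circuits.

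The exponent κ is large, and no practical circuit design is claimed. We have not determined whether the dependence on K can be reduced to a dependence on log K. Nor have we determined whether general Boolean circuits can replace branching programs.

## APPENDIX A. The Programmed Element

It is convenient to design the element in terms of voltages.

**Lemma A - 1.** *Let Φ(η) be the minimum of Σ(cᵢyᵢ + ½ωᵢyᵢ²), where ωᵢ ≥ 0, subject to y₀ = η and to a feasible system of inequalities ±yᵢ ± yⱼ ≤ b. The case i = j is allowed. Then*

F(x) = sup_η (xη − Φ(η))

*is the cost function of a network with two branches for each inequality and two for each non-zero ωᵢ. The network is linear if every ωᵢ is zero.*

**Proof.** Introduce nodes (i, +) and (i, −), and write yᵢ = π(i, +) − π(i, −). Replace the inequality αyᵢ + βyⱼ ≤ b, where α and β are signs, by

π(i, α) − π(j, −β) ≤ b/2,  π(j, β) − π(i, −α) ≤ b/2.

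These two add up to the original inequality. Conversely, any feasible y gives feasible potentials π(i, ±) = ±yᵢ/2.

Thus F(x) is the maximum of xy₀ − Σ(cᵢyᵢ + ½ωᵢyᵢ²) over potentials subject to bounds on their differences. By linear or convex quadratic programming duality, this is the least cost in the following network.

- Each inequality π(u) − π(v) ≤ b/2 gives an uncapacitated branch from u to v of cost b/2.
- The fixed supply at (i, ±) is ∓cᵢ, and the terminals are (0, +) and (0, −).
- Each non-zero ωᵢ gives two opposite branches between (i, +) and (i, −), each of cost X²/(2ωᵢ). ∎

**Lemma A - 2.** *Let a program of size s mark some of the integers k = 0, …, 2ᵐ − 1, and let Γ ≥ 6ms + 1. In each of the cases (a) and (b) below there is a network with O(ms) branches, linear in case (a), whose cost function is an affine function plus*

Σ_k Ψ_k(x − 2Γk).

*For unmarked k,*

Ψ_k(z) = (z + 1)₊ + (z − 1)₊ = 2z₊ + hat(z).

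*For marked k,*

(a) Ψ_k(z) = 2z₊,

(b) Ψ_k(z) = (z + 1)₊ + (z − 1)₊ − ½(1 − z²)₊.

**Proof.**

*Step 1. The folded voltages.* For |η| ≤ 2ᵐ define

ū₀ = η,  ūⱼ = |ūⱼ₋₁| − 2^(m−j)  (j = 1, …, m).

Put η_k = 2k + 1 − 2ᵐ, and write η = η_k + z with |z| ≤ 1. Then |ū_m| = |z|. For j < m, the number ūⱼ is ±η plus an even integer. Hence

|ūⱼ| ≥ p, where p = 1 − |z|,  (A - 1)

and ūⱼ has a constant sign βⱼ for |z| < 1. We use the same signs at z = ±1.

Unfolding the recursion gives η_k = Σ_{j<m} β₀⋯βⱼ 2^(m−1−j). So the digits of k, from the highest, are determined by the products β₀⋯βⱼ. Replacing each test of a digit by at most 2m tests of signs gives a program which reads β₀, …, β_{m−1} and has T ≤ 2ms test nodes.

Summing the identities ūⱼ₋₁² = (ūⱼ + 2^(m−j))² gives

Σ_{j≥1} 2^(m−j) ūⱼ = ½(η² − z²) + const = η_k η − ½η_k² + const.  (A - 2)

Here and below, "const" is independent of η and k.

*Step 2. The minimization problem.* Use variables u₀ = η, u₁, …, u_m and w, subject to

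|u₀| ≤ 2ᵐ,  uⱼ ≥ |uⱼ₋₁| − 2^(m−j),  w ≥ |u_m|.

Give every node v of the new program a variable y_v ≥ 0, and require y_start ≥ 1 − w.

Suppose v tests sign number j = j(v), and has successor v(β) on outcome β. For each of the two signs β, introduce variables μ_{vβ} and ν_{vβ} with

μ_{vβ} ≤ y_v,  μ_{vβ} ≤ y_{v(β)},  ν_{vβ} ≥ μ_{vβ},  ν_{vβ} ≥ βuⱼ.

Let Y be the variable of the sink reached by the marked k. In case (a) require Y = 0. The objective is

Γ Σ_{j≥1} 2^(m−j) uⱼ + { w + Σ_v [ y_v + Σ_β (ν_{vβ} − μ_{vβ}) − u_{j(v)+1} ] },

where v ranges over the test nodes. In case (b) add ½Y² inside the braces. The problem has the form required by Lemma A - 1, and has size O(ms).

*Step 3. It is optimal to take u = ū.* For fixed u, let Λ(u) be the minimum of the expression in braces. If every uⱼ changes by at most ε, feasibility of the other variables is restored by raising w and every ν by ε. Hence Λ changes by at most (3T + 1)ε ≤ Γε.

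For feasible u, put εⱼ = uⱼ − |uⱼ₋₁| + 2^(m−j) ≥ 0, and let ε = Σεⱼ. Induction on j gives

|uⱼ − ūⱼ| ≤ ε₁ + … + εⱼ,  uⱼ − ūⱼ ≥ εⱼ − (ε₁ + … + εⱼ₋₁).

Since 2^(m−i) − Σ_{j>i} 2^(m−j) = 1, the first sum in the objective exceeds its value at ū by at least Γε. The second part is lower by at most Γε. So u = ū is optimal.

*Step 4. The value of the switches.* Put u = ū and minimize over μ and ν. For a test node v with j = j(v),

y_v + Σ_β (βūⱼ − min(y_v, y_{v(β)}))₊ ≥ |ūⱼ| + (y_v − y_{v(βⱼ)})₊.

By (A - 1), equality holds whenever all the variables y lie between 0 and p. The quantity |ūⱼ| − ūⱼ₊₁ is a constant. Apart from constants, the braces are therefore bounded below by

w + Σ_v (y_v − y_{next(v)})₊, plus ½Y² in case (b),  (A - 3)

where next(v) is the successor selected by the signs. The bound is attained when 0 ≤ y ≤ p.

If k is unmarked, (A - 3) is at least w ≥ |z|. This value is attained with w = |z|, with y = p on the computation path, and with y = 0 elsewhere.

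If k is marked, summing along the computation path shows that (A - 3) is at least max(|z|, 1 − Y), plus ½Y² in case (b).

- In case (a) this bound is 1. It is attained with w = 1 and y = 0.
- In case (b) it is |z| + (p − Y)₊ + ½Y², which is at least |z| + ½p² = ½(1 + z²) because p ≤ 1. This is attained with w = |z|, with y = p on the path, and with y = 0 elsewhere.

*Step 5. The curve.* Put x_k = Γη_k. By (A - 2) and Step 4, the derivative Φ′(η_k + z) − x_k equals

sign z (unmarked),  0 (marked, case a),  z (marked, case b).

The function Φ is convex, so the curve of F′ is the inverse of the curve of Φ′. For |x − x_k| < 1, the quantity F′(x) − η_k therefore equals, in the same three cases,

0,  sign(x − x_k),  x − x_k.

Between x_k + 1 and x_{k+1} − 1 we have F′ = η_k + 1. Beyond the two ends, F′ is η₀ − 1 and η_{2ᵐ−1} + 1 respectively. Since x_{k+1} − x_k = 2Γ, integration and a shift give the stated cost function. ∎

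**Proof of Theorem 3 - 1.** Extend g with period 2ᵐ. Choose Γ to be a power of two with 6ms < Γ ≤ 12ms.

For case (a), take one network from Lemma A - 2(a) for each a = 0, …, 2Γ − 1. Mark k when g(2Γk + a) = 0, and shift the network by a. Each digit of 2Γk + a is a constant or a digit of k, so the marking has a program of size s. In series these networks have cost, up to an affine term,

Σᵢ [ 2(x − i)₊ + g(i) hat(x − i) ],

where i runs from 0 to 2Γ·2ᵐ − 1. On the required interval Σᵢ 2(x − i)₊ = q(x) + x, which gives (a).

For case (b), take one network from Lemma A - 2(b) for each a = 0, …, Γ − 1. Mark k when g(Γk + a) = 1, and shift by 2a + 1. Connect these in series, replace x by 2x and halve the cost. Up to an affine term the result is

Σᵢ [ (x − i)₊ + (x − i − 1)₊ − g(i) arch(x − i) ].

The first two terms sum to q(x) on the required interval, which gives (b).

In both cases there are O(ms) networks of O(ms) branches each. ∎

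## APPENDIX B. Potentials for the Layered Network

We prove Theorem 4 - 1.

Regard [0, N] as a succession of closed unit intervals, so that an interior integer occurs twice, first as an end and then as a beginning. Call the points so obtained *instants*. The functions f′ and Vᵢ extend by continuity within each unit interval, and (2 - 1), (4 - 3) and (4 - 4) remain valid. An instant *uses* the nodes and elements on the path of its unit interval.

Say that a node has *depth i* if it lies between layers i and i + 1. The terminals have depths 0 and r. Two facts follow from Sections 4 - 2 and 4 - 3, for 0 < i < r.

1. The instants using a node of depth i form cells of length hᵢ, separated by gaps of at least (P − 1)hᵢ.
2. The functions V₁, …, Vᵢ are constant on each such cell.

Fix an instant t, and send each part of [0, t] along its own path. By (4 - 3), this flow costs f(t) − f(0) − γt. We must show that it is optimal.

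It suffices to find potentials π with the following property. Whenever an instant τ uses an element of layer i, running from u to v,

π(u) − π(v) ≥ Vᵢ(τ) if τ ≤ t,  π(u) − π(v) ≤ Vᵢ(τ) if τ ≥ t.  (B - 1)

Indeed, our flow X through that element then minimizes its cost less (π(u) − π(v))X. The sum of the subtracted terms is the same for all flows of value t.

**The potentials.** Put Dᵢ = Vᵢ₊₁ + … + V_r, and let

θᵢ(z) = sign(z)(|z| − iK)₊.

For a node v of depth i, let τ_v be an instant using v which is nearest to t. Take τ_v = t if t itself uses v. Define

π(v) = Dᵢ(τ_v) + (r − i)δ θᵢ(t − τ_v).  (B - 2)

The second terminal has potential zero. For i < r, use (4 - 4), the bound |θᵢ(z) − z| ≤ rK, and rδK ≤ 1. They give

|π(v) − (r − i)δt| ≤ 4rKhᵢ₊₁ + r ≤ 5rKhᵢ₊₁.  (B - 3)

We verify (B - 1) for τ ≤ t. The case τ ≥ t follows by reversing the order of the instants and the signs.

**Case 1: t − τ ≥ (P − 1)hᵢ/2.** By (B - 3) and (4 - 4),

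π(u) − π(v) − Vᵢ(τ) ≥ δ(t − τ) − 14rKhᵢ.

This is non-negative, because δ(P − 1)/2 = 15rK.

**Case 2: t − τ < (P − 1)hᵢ/2.** Let J be the cell of layer i containing τ. Let J′ be the cell of layer i − 1 containing τ, or all of [0, N] if i = 1. Then J ⊂ J′.

By fact 1, every other cell using u is farther from t than τ is. So τ_u is the earlier of t and the last instant of J′. If i < r, the same reasoning shows that τ_v is the earlier of t and the last instant of J. If i = r, formula (B - 2) gives zero whatever τ_v may be, and for this calculation we put τ_v = τ. In either event

τ ≤ τ_v ≤ τ_u ≤ t  and  Vᵢ(τ) = Vᵢ(τ_v).

Both τ_u and τ_v lie in J′. Fact 2 and (4 - 3) therefore give

Dᵢ₋₁(τ_u) − Dᵢ₋₁(τ_v) = f′(τ_u) − f′(τ_v).

Since Dᵢ(τ_v) + Vᵢ(τ_v) = Dᵢ₋₁(τ_v), it follows that

π(u) − π(v) − Vᵢ(τ) = f′(τ_u) − f′(τ_v) + (r − i + 1)δ θᵢ₋₁(t − τ_u) − (r − i)δ θᵢ(t − τ_v).

From the definition of θᵢ,

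θᵢ(t − τ_v) ≤ θᵢ₋₁(t − τ_u) + (τ_u − τ_v − K)₊,

and θᵢ₋₁(t − τ_u) ≥ 0. Hence

π(u) − π(v) − Vᵢ(τ) ≥ f′(τ_u) − f′(τ_v) − rδ(τ_u − τ_v − K)₊.

The right side is non-negative by (2 - 1), since rδ ≤ 1/K.

This proves (B - 1), so the flow is optimal for every t in [0, N]. No other terminal flow is feasible, because the elements of the first layer carry non-negative flows and have total capacity N. ∎

## BIBLIOGRAPHY

1. A. Ben-Tal and A. Nemirovski, On polyhedral approximations of the second-order cone, *Mathematics of Operations Research* 26 (2001).
2. L. O. Chua and S. Wong, *Synthesis of Piecewise-Linear Networks*, Memorandum UCB/ERL M78/8, Berkeley, 1978.
3. J. B. Dennis, *Mathematical Programming and Electrical Networks*, doctoral thesis, M.I.T., 1958.
4. Y. Disser and M. Skutella, The simplex algorithm is NP-mighty, arXiv:1311.5935.
5. L. M. Goldschlager, R. A. Shaw and J. Staples, The maximum flow problem is log space complete for P, *Theoretical Computer Science* 21 (1982).
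6. D. S. Hochbaum, N. Megiddo, J. Naor and A. Tamir, Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality, *Mathematical Programming* 62 (1993).
7. P. Hrubeš, On ε-sensitive monotone computations, *Computational Complexity* 29 (2020).
8. M. Klimm and P. Warode, Parametric computation of minimum-cost flows with piecewise quadratic costs, *Mathematics of Operations Research* 47 (2022).
9. M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan, The polynomial solvability of convex quadratic programming, *USSR Computational Mathematics and Mathematical Physics* 20 (1980).
10. B. Scellier and S. Mishra, A universal approximation theorem for nonlinear resistive networks, arXiv:2312.15063.
11. T. E. Stern, *Piecewise-Linear Network Theory*, Technical Report 315, M.I.T. Research Laboratory of Electronics, 1956.
12. L. G. Valiant, The complexity of enumeration and reliability problems, *SIAM Journal on Computing* 8 (1979).
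13. D. Yarotsky, Error bounds for approximations with deep ReLU networks, *Neural Networks* 94 (2017).
14. N. Zadeh, A bad network problem for the simplex method and other minimum cost flow algorithms, *Mathematical Programming* 5 (1973).
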